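\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ess}[1]{\hat{#1}}

\title{Rescaling Explains How Momentum Accelerates\\ Evolutionary Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We reprove the theorem of Harper and Safyan that momentum $\beta$ preserves the
evolutionarily stable states of the continuous replicator dynamic for $\beta<1$,
accelerates it for $0<\beta<1$, and reverses it for $\beta>1$. In place of a comparison
of Lyapunov functions we use two substitutions, moving the factor $1/(1-\beta)$ first into
the fitness landscape and then into time. The KL-divergence is differentiated only to
verify the clause that it is a Lyapunov function, so the rest of the proof applies verbatim
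to the projection dynamic. Separately, we give a short proof that the continuous dynamic is
a limit of the momentum iteration for every $\beta\neq1$. When $|\beta|>1$ we must change
the boundary condition, and take the memory to vanish at the last step instead of the first.
\end{abstract}

\section{Introduction}

Many learning algorithms reuse a fraction $\beta$ of their previous step, a device known as
momentum \cite{polyak}. A population can be modeled in the same way, by letting the
selection that acted on past generations persist with geometrically fading strength. Harper
and Safyan \cite{hs} added such a memory to the replicator equation \cite{tj} and to its
Euclidean counterpart. Their main result \cite[Theorem 3]{hs} describes how the stable
states, direction, and speed of the continuous dynamic depend on $\beta$. They obtain all
three by differentiating the KL-divergence with and without momentum and comparing the
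results.

We show that none of the three requires a divergence. Evolutionary stability is an
inequality that is linear in the landscape, so it responds only to the sign of $1-\beta$,
while direction and speed are determined by a change of clock. After fixing definitions we
give this proof in full. We then turn to the discrete iteration, to see in what sense it
inherits the acceleration and the reversal.

The ingredients have been known for a long time. That rescaling payoffs rescales time is a
textbook fact \cite{weibull}, and the derivative of the KL-divergence goes back, in product
form, to \cite{hss}. The closest earlier arguments are \cite{hs}, which notes the change of
time but bases its proof on the divergence, and \cite[Theorem 3 and Section 5.2]{escort},
which treats a positive prefactor as an intensity of selection and absorbs it into the
geometry. A similar remark on negative momentum appears in \cite{ota}. The limit of small
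learning rate is proved for smooth gradients and $0<\beta<1$ in \cite{ks}, and for
$-1\le\beta<1$ it is an instance of Dahlquist's theorem on multistep methods (see
\cite{scieur}). This note contributes: (1) a proof of the main theorem of \cite{hs} in which
stability, direction, and speed do not depend on a Lyapunov function, (2) a direct
derivation of the continuous dynamic for every $\beta\ne1$, and (3) as a consequence, the
ratio $1-\beta$ of iteration counts predicted in \cite{hs}.

\section{Preliminaries}

We collect the definitions needed below. No result of \cite{hs} is assumed.

\subsection{Replicator and Projection Dynamics}

Let $\Delta^n\subset\R^n$ be the simplex of population states on $n\ge2$ types, and let
$f:\Delta^n\to\R^n$ be a fitness landscape. The replicator and projection dynamics are
$\dot x=F_f(x)$, where respectively
\begin{equation}
F_f(x)_i=x_i\bigl(f_i(x)-x\cdot f(x)\bigr)
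\qquad\text{and}\qquad
F_f(x)_i=f_i(x)-\frac1n\sum_j f_j(x).
\label{fields}
\end{equation}
Both fields are linear in $f$.\footnote{These fields are sometimes divided by a positive
mean fitness $\bar f$. That replaces $f$ by $f/\bar f$, which has the same evolutionarily
stable states, so the normalized versions are included.} Trajectories are followed for as
long as they remain in $\Delta^n$. The landscape need not be a gradient.

\subsection{Evolutionary Stability and Lyapunov Functions}

A statement holds \emph{near} $\ess{x}$ if it holds at all states $x\ne\ess{x}$ in some
neighborhood of $\ess{x}$. The state $\ess{x}$, which may lie on the boundary, is an
evolutionarily stable state (ESS) of $f$, or of the dynamic with landscape $f$, if
\begin{equation}
(\ess{x}-x)\cdot f(x)>0\quad\text{near }\ess{x}.
\label{ess}
\end{equation}
A function $D$ with $D(\ess{x})=0$ is a local Lyapunov function if $D>0$ and $\dot D<0$ near
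$\ess{x}$, the dot denoting the derivative along the vector field. For the replicator
dynamic $D$ will be the KL-divergence
\[
D(x)=\sum_{i:\,\ess{x}_i>0}\ess{x}_i\log\frac{\ess{x}_i}{x_i}
=\sum_i\int_{\ess{x}_i}^{x_i}\frac{s-\ess{x}_i}{s}\,ds .
\]
Each integral is positive unless $x_i=\ess{x}_i$, so only the sign of $\dot D$ is ever in
question.

\section{Adding Momentum to Evolutionary Dynamics}

Write $F=F_f$. With learning rate $\alpha>0$ and (Polyak) momentum $\beta\ne1$, the state
$x$ and the memory $z$ are updated by
\begin{equation}
z^{(k+1)}=\beta z^{(k)}+F(x^{(k)}),\qquad x^{(k+1)}=x^{(k)}+\alpha z^{(k+1)}.
\label{iteration}
\end{equation}
Formally treating the memory as stationary and sending $\alpha$ to zero, Harper and Safyan
arrive at the continuous dynamic with momentum,
\begin{equation}
\dot x=cF_f(x),\qquad c=\frac1{1-\beta}.
\label{momentum}
\end{equation}
Their main theorem is a statement about Equation \ref{momentum}, and we prove it first. The
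passage from Equation \ref{iteration} to Equation \ref{momentum} is justified in
Section \ref{discrete}.

\section{Effect of Momentum on Stability and Speed}

\subsection{Two Substitutions}

The constant $c$ can be placed in the landscape or in the clock:
\begin{equation}
cF_f=F_{cf},\qquad\qquad u_\beta(t)=u_0(ct).
\label{subs}
\end{equation}
The first identity is the linearity of Equation \ref{fields}. The second pairs the
momentum-free trajectories $u_0$ one-to-one with the trajectories $u_\beta$ of Equation
\ref{momentum}, because $\frac{d}{dt}u_0(ct)=c\,\dot u_0(ct)$ and $c\neq0$. Paired
trajectories have the same initial state.

The \emph{speed} at a state may be taken to be either $\|\dot x\|$ or $|\dot D|$. Given
$\epsilon>0$, the \emph{time to converge} is
$T_\beta=\inf\{t\ge0: D(u_\beta(t))\le\epsilon\}$. The following is
\cite[Theorem 3]{hs}, with the constants made explicit.

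\begin{theorem}
\label{main}
For any landscape $f$, the continuous replicator dynamic with momentum behaves as follows.
\begin{enumerate}
\item For $\beta<1$ its ESS are those of the momentum-free dynamic, and these are exactly
the states at which the KL-divergence is a local Lyapunov function for it.
\item For $\beta>1$ its trajectories are the momentum-free ones reversed, and no
momentum-free ESS remains an ESS.
\item Its speed is $1/|1-\beta|$ times the momentum-free speed. Where nonzero, the speed
thus increases strictly with $\beta$ on $(-\infty,1)$ and decreases strictly on
$(1,\infty)$.
\item For $\beta<1$ we have $T_\beta=(1-\beta)T_0$. In particular, for $0<\beta<1$
convergence is faster and the ESS are the same.
\end{enumerate}
\end{theorem}

\begin{proof}
The dynamic has landscape $cf$, so its ESS condition is Inequality \ref{ess} with the left
side multiplied by $c$. This is the same inequality if $\beta<1$ and the opposite one if
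$\beta>1$.

The trajectory $u_0(ct)$ traces the curve $u_0$ at $|c|$ times the speed, forward if
$\beta<1$ and backward if $\beta>1$, and reaches $u_0(s)$ at time $(1-\beta)s$.

Only the Lyapunov clause remains, and it holds because
$\dot D=-\sum_{\ess{x}_i>0}\ess{x}_i\dot x_i/x_i=-c\,(\ess{x}-x)\cdot f(x)$.
\end{proof}

In the notation $V_\beta(t)=D(u_\beta(t))$ of \cite{hs}, Equation \ref{subs} says
$V_\beta(t)=V_0(ct)$. The relation $\dot V_\beta=c\,\dot V_0$, from which the original proof
starts, is the derivative of this identity. Its two sides are to be compared at equal
states, not at equal times.

\subsection{Other Geometries}

The first two paragraphs of the proof use nothing about $F_f$ except linearity in $f$. They
apply, for instance, to every Riemannian game dynamic \cite{ms} on the interior of the
simplex, whether or not its metric comes from a divergence. In the Euclidean case we recover
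\cite[Theorem 4]{hs}.

\begin{theorem}
\label{projection}
The four statements of Theorem \ref{main} are true of the projection dynamic, with
$D(x)=\frac12\|x-\ess{x}\|^2$ in place of the KL-divergence.
\end{theorem}

\begin{proof}
Only the last line changes. The coordinates of $x-\ess{x}$ sum to zero, so
$\dot D=(x-\ess{x})\cdot\dot x=-c\,(\ess{x}-x)\cdot f(x)$.
\end{proof}

\section{The iteration inherits the acceleration and the reversal}
\label{discrete}

Nothing in this section is needed for Theorems \ref{main} and \ref{projection}. Its purpose
is to connect them to Equation \ref{iteration}, which takes some care: started from zero
memory, the iteration need not approach Equation \ref{momentum} when $|\beta|>1$. For the
projection dynamic with $f\equiv(1,-1)$ we get $z^{(k)}=c(1-\beta^k)(1,-1)$. The orbit
leaves the simplex within $O(\log(1/\alpha))$ steps, so in a time $\alpha k$ that tends to
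zero.

The remedy is suggested by eliminating the memory from Equation \ref{iteration}:
\[
(x^{(k+1)}-x^{(k)})+\beta\,(x^{(k-1)}-x^{(k)})=\alpha F(x^{(k)}).
\]
Dividing by $\beta$ exchanges the roles of $k+1$ and $k-1$. An orbit with momentum $\beta>1$
is therefore exactly an orbit with momentum $1/\beta$ and learning rate $\alpha/\beta$, read
backward.\footnote{The invertibility of the momentum iteration is well known. It is used in
\cite{mda} to differentiate through training.} For large momentum we accordingly set the
memory to zero at the end.

\begin{theorem}
\label{limit}
Let $f$ be Lipschitz and $\beta\ne1$, and let $u$ be an interior trajectory of Equation
\ref{momentum} on $[0,T]$, for either dynamic. Put $K=\lfloor T/\alpha\rfloor$, and let
$m=0$ if $|\beta|\le1$ and $m=K$ if $|\beta|>1$. For small $\alpha$, the orbit of Equation
\ref{iteration} with $x^{(m)}=u(\alpha m)$ and $z^{(m)}=0$ stays in the simplex for
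$0\le k\le K$, and
\[
\max_{0\le k\le K}\|x^{(k)}-u(\alpha k)\|=O(\alpha).
\]
\end{theorem}

Combined with part 4 of Theorem \ref{main}, this gives the ratio of iteration counts that
was predicted and observed numerically in \cite{hs}.

\begin{theorem}
\label{steps}
Let $f$ be Lipschitz and $-1\le\beta<1$. Let $u_0$ be an interior momentum-free trajectory
with $0<T_0<\infty$, and suppose that the inequality in (\ref{ess}) holds at $x=u_0(T_0)$.
Start Equation \ref{iteration} at $u_0(0)$ with zero memory, and let $N_\beta$ be the first
$k$ with $D(x^{(k)})\le\epsilon$. Then $N_\beta/N_0\to1-\beta$ as $\alpha\to0$.
\end{theorem}

Both proofs are in the supplement.

\section{Discussion}

In continuous time, momentum multiplies the fitness landscape by a constant. The sign of the
constant decides stability and direction, and its size decides speed. The proof in \cite{hs}
is itself only a few lines long, so the simplification is a modest one. It lies in what the
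argument depends on, not in a new technique or a large saving of space: the comparison of
Lyapunov derivatives is gone, and the conclusions about stability, direction, and speed need
no calculation specific to a geometry. For the Lyapunov clause we use the classical one-line
computation, which we have not improved.

Read biologically, a fading memory acts in this limit just like stronger selection. Effects
that tell the two apart, such as the breaking of rock-paper-scissors cycles reported in
\cite{hs}, require a nonzero learning rate. We make no claim about long-run behavior at a
fixed learning rate, the subject of \cite[Theorem 2]{hs}, or about Nesterov momentum.

\section*{Broader Impact}

This note concerns the proof of a known mathematical result, and we foresee no direct
societal consequences.

\newpage

\section{Supplemental Material}

\subsection{Proof of Theorem \ref{limit}}

\begin{proof}
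Extend $F$ to $\R^n$ by composing it with the nearest-point map onto $\Delta^n$. The
extension has a bound $M$ and a Lipschitz constant $L$, and its coordinates sum to zero. The
orbit is now defined for $0\le k\le K$. When $|\beta|>1$ it is computed backward, by
\[
x^{(k)}=x^{(k+1)}-\alpha z^{(k+1)},\qquad z^{(k)}=\bigl(z^{(k+1)}-F(x^{(k)})\bigr)/\beta .
\]

The memory has a bound $Z$ independent of $\alpha$. For $|\beta|\ne1$, induction from $k=m$
gives $Z=M/\bigl|1-|\beta|\bigr|$. For $\beta=-1$ we have $\|z^{(1)}\|\le M$ and
$\|z^{(k+1)}-z^{(k-1)}\|=\|F(x^{(k)})-F(x^{(k-1)})\|\le\alpha L\|z^{(k)}\|$, so induction
gives $\|z^{(k)}\|\le M(1+\alpha L)^k$ and we may take $Z=Me^{LT}$.

Following \cite{gfj}, shift the state to $y^{(k)}=x^{(k)}+\alpha c\beta z^{(k)}$. Since
$1+c\beta=c$,
\[
y^{(k+1)}-y^{(k)}=\alpha c\,(z^{(k+1)}-\beta z^{(k)})=\alpha cF(x^{(k)}).
\]
Let $w_k=\alpha+\|y^{(k)}-u(\alpha k)\|$. For $0\le k<K$ and
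$\alpha k\le s\le\alpha(k+1)$ we have
$\|x^{(k)}-u(s)\|\le w_k+\alpha|c|(|\beta|Z+M)$. As $\alpha\le w_k$, it follows that
\[
|w_{k+1}-w_k|\le|c|\int_{\alpha k}^{\alpha(k+1)}\|F(x^{(k)})-F(u(s))\|\,ds\le C\alpha w_k,
\]
where $C=|c|L\bigl(1+|c|(|\beta|Z+M)\bigr)$. Once $C\alpha\le\frac12$, both $w_{k+1}/w_k$
and $w_k/w_{k+1}$ are at most $e^{2C\alpha}$. Since $w_m=\alpha$, every $w_k$ is at most
$\alpha e^{2CT}$, and hence
\[
\|x^{(k)}-u(\alpha k)\|\le\alpha\bigl(e^{2CT}+|c\beta|Z\bigr).
\]
Finally, the coordinates of $x^{(k)}$ sum to one, and those of $u$ are bounded away from
zero on $[0,T]$. For small $\alpha$ the orbit therefore lies in the simplex, where the
extension agrees with $F$.
\end{proof}

\subsection{Proof of Theorem \ref{steps}}

\begin{proof}
The function $D(u_\beta(t))$ exceeds $\epsilon$ on $[0,T_\beta)$. At $T_\beta$ it equals
$\epsilon$, and its derivative is negative by the hypothesis at $u_\beta(T_\beta)=u_0(T_0)$.
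So for each small $\delta>0$, its minimum over $[0,T_\beta-\delta]$ is above $\epsilon$ and
its value at $T_\beta+\delta$ is below $\epsilon$. Apply Theorem \ref{limit} with
$T=T_\beta+\delta$. Because $D$ is uniformly continuous on compact subsets of the interior,
$|\alpha N_\beta-T_\beta|\le\delta$ for all small $\alpha$. Thus
$\alpha N_\beta\to T_\beta=(1-\beta)T_0$, and dividing by the case $\beta=0$ gives the claim.
\end{proof}

\end{document}
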